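# LOCAL LIMIT THEOREMS FOR REGIME SWITCHING STOCHASTIC APPROXIMATION WITH NONDEGENERATE DISCRETE NOISE, WITH APPLICATION TO BERNOULLI CONVOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a stochastic approximation algorithm with constant step size $\mu$ that tracks the invariant distribution of a finite Markov chain whose transition matrix switches at a rate of order $\mu$. Yin, Krishnamurthy, and Ion described its weak limits by a switching ODE and a switching diffusion. We correct the centering in the diffusion limit and strengthen that limit to a local limit theorem. Assume that the algorithm is in steady state and that every regime has a nondegenerate asymptotic covariance. For every small $\mu$, the scaled tracking error and the switching diffusion give the same probability, up to $O(\sqrt\mu)$ times the volume, to each cube of side at least $\exp(-e^{c/\mu})$. For $\mu$ in a set $\mathcal R$, the scaled error has a continuous density, which converges uniformly at rate $\sqrt\mu$, and its law converges in total variation. The set $\mathcal R$ omits only a doubly exponentially small set of small step sizes. It contains all small rationals with denominator at most $\exp(e^{c/\mu})$, and it can be taken to contain all small step sizes if Lehmer's conjecture holds. In particular, Lehmer's conjecture implies that all Bernoulli convolutions with parameter near one have continuous densities.

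**Key words.** stochastic approximation, regime switching, switching diffusion, local limit theorem, Bernoulli convolution, Mahler measure

**AMS subject classifications.** 62L20, 60F05, 60J10, 28A80, 11R06

## 1. Introduction.

We study the stochastic approximation (SA) algorithm
$$\widehat\pi_{n+1}=\widehat\pi_n+\mu(X_{n+1}-\widehat\pi_n),\tag{1.1}$$
where $X_n$ is a Markov chain on the unit vectors of $\mathbb R^S$ whose transition matrix is selected by a slow Markov chain $\theta_n$. When $\theta_n$ switches at a rate of order $\mu$, Yin, Krishnamurthy, and Ion [22] obtained a switching ODE as the weak limit of the iterates. They also stated a switching diffusion limit for the scaled tracking error. Our aim is to find how finely these limits describe the distribution of the algorithm.

**Motivation.** A weak limit gives the probabilities of fixed sets. It does not give those of shrinking sets, nor does it say whether the error has a density. For noise with a density, one can compare transition densities, as in [11]. In (1.1), however, the noise takes finitely many values. With step size $1/n$ the iterates would lie on a lattice, and no local theorem could go below its spacing. With a constant step size, any smoothness must come from the arithmetic of the weights $(1-\mu)^k$.

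**Applications.** In adaptive discrete stochastic optimization, the decision is the index of the largest component of $\widehat\pi_n$. Its sensitivity to rounding depends on the probability of a near tie, which a local estimate controls. Also, the simplest instance of (1.1), with one regime and independent binary observations, has a Bernoulli convolution as its stationary law. Our results therefore apply to these measures.

**Outline.** We work in steady state and add one assumption to those of [22]: each regime has a nondegenerate asymptotic covariance. Let $v_0$ be the scaled error, centered as in section 2, and let $v(0)$ be the stationary switching diffusion at time zero. Our main result, Theorem 5.3, shows that for every small $\mu$,
$$|P(v_0\in C)-P(v(0)\in C)|\le K\sqrt\mu\,\operatorname{vol}(C)\tag{1.2}$$
for all cubes $C$ of side at least $\exp(-e^{c/\mu})$. For $\mu$ in the set $\mathcal R$ of Theorem 3.1, (1.2) holds for all Borel sets. Along $\mathcal R$, the functional limit holds jointly with total variation convergence at any one time. We also determine exactly when the stationary law converges in total variation, along $\mathcal R$, to that of the switching ODE. We do not prove unconditionally that $\mathcal R$ contains every small step size.

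**Context.** Further weak limits for regime switching algorithms appear in [20, 21]. Cruz-Suárez [4] proves a switching diffusion limit for a related decreasing-step model, using the random centering that we adopt. Without switching, Gaussian approximation rates in Wasserstein distance are given in [16, 19, 23], and couplings of trajectories in [9]. The errors in these bounds are polynomial in the step size, so they do not resolve smaller sets. For local theorems for general inhomogeneous Markov chains, see [5].

The closest results at very small scales concern the Bernoulli convolution, the law of $\sum_k\pm\lambda^k$. Erdős [6] proved that it has a continuous density for almost every $\lambda$ near one; see [13] for the Erdős–Kahane argument. To our knowledge, absolute continuity for all $\lambda$ near one is open. For rational $\lambda$ with denominator $q$, Varjú [17] proved absolute continuity when $1-\lambda\le c_\epsilon(\log q)^{-1-\epsilon}$. Kittle and Kogler [10] relaxed the condition to order $(\log\log q)^{-2}$. We obtain a continuous density under a condition of order $(\log\log q)^{-1}$. Under Lehmer's conjecture, the law was known to have dimension one for all $\lambda$ near one [3, 18]; we obtain a continuous density.

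The main new step is Lemma 3.2. The Erdős–Kahane count of frequencies at which a Fourier transform is large (see [12]) grows with the range of frequencies considered. Our count does not, provided an arithmetic condition holds. We verify that condition by Pisot's Hankel determinant method.

Section 2 sets up the model. Section 3 proves the arithmetic estimate, and section 4 applies it to characteristic functions. Sections 5 and 6 treat the switching diffusion and the switching ODE. Section 7 gives the applications.

We write $z'$ for the transpose, $|z|$ for the Euclidean norm, and $|z|_1$ for the $\ell^1$ norm. For real $x$, $\|x\|$ is the distance to the nearest integer. The letters $K$ and $c$ denote positive constants that do not depend on $\mu$ and may change from line to line. Without an argument or accent, $\pi$ is the usual number.

## 2. Formulation of the problem.

The first two conditions are those of [22], with the switching parameter equal to $\mu$, as in sections 4 and 5 of that paper.

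**(M)** $\{\theta_n\}$ is a Markov chain on $\mathcal M=\{\overline\theta_1,\dots,\overline\theta_{m_0}\}$ with transition matrix $I+\mu Q$, where $Q$ is an irreducible generator.

**(S)** $X_n\in\{e_1,\dots,e_S\}$, with $S\ge2$. Given the joint past up to time $n$, the variables $\theta_{n+1}$ and $X_{n+1}$ are drawn independently, from row $\theta_n$ of $I+\mu Q$ and row $X_n$ of $A(\theta_n)$. Each stochastic matrix $A(\theta)=(a_{ij}(\theta))$ is irreducible and aperiodic, with stationary distribution $\pi(\theta)$.

Since the coordinates of a probability vector sum to one, we delete the last. Thus $X_n$, $\widehat\pi_n$, and $\pi(\theta)$ lie in $\mathbb R^d$, where $d=S-1$, and $e_S=0$. Let
$$\Sigma(\theta)=\lim_{n\to\infty}n^{-1}\operatorname{Cov}(X_1+\dots+X_n),$$
computed with the regime held at $\theta$. An explicit formula is given in [22, Lemma 5.2]. The local theorems need the following condition.

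**(N)** For each $\theta\in\mathcal M$, the $d\times d$ matrix $\Sigma(\theta)$ is positive definite.

*Remark* 2.1. If $b'\Sigma(\theta)b=0$, the martingale part of $\sum b'X_k$ vanishes. Hence there is a function $g$ with $b'(e_j-\pi(\theta))=g(j)-g(i)$ whenever $a_{ij}(\theta)>0$. Taking $i=j$ shows that (N) holds if the matrices $A(\theta)$ have positive diagonals, and that it always holds when $S=2$.

**2.1. Steady state and scaled error.** Put $\lambda=1-\mu$. Except in Corollary 5.4, $\{(\theta_n,X_n):n\in\mathbb Z\}$ is stationary, and
$$\widehat\pi_n=\mu\sum_{k\le n}\lambda^{n-k}X_k,\qquad \overline\pi_n=\mu\sum_{k\le n}\lambda^{n-k}\pi(\theta_{k-1}),\qquad v_n=\frac{\widehat\pi_n-\overline\pi_n}{\sqrt\mu}.\tag{2.1}$$
A superscript $\mu$ denotes piecewise constant interpolation; for example, $v^\mu(t)=v_{\lfloor t/\mu\rfloor}$.

Let $\theta(\cdot)$ be a stationary chain with generator $Q$, and let $w(\cdot)$ be an independent two-sided Brownian motion. The stationary solutions of
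$$\frac{d\widehat\pi}{dt}=\pi(\theta(t))-\widehat\pi,\qquad dv=-v\,dt+\Sigma^{1/2}(\theta(t))\,dw$$
are
$$\widehat\pi(t)=\int_{-\infty}^te^{s-t}\pi(\theta(s))\,ds,\qquad v(t)=\int_{-\infty}^te^{s-t}\Sigma^{1/2}(\theta(s))\,dw(s).\tag{2.2}$$
Define
$$V^\mu=\mu\sum_{k\le0}\lambda^{-2k}\Sigma(\theta_{k-1}),\qquad V=\int_{-\infty}^0e^{2s}\Sigma(\theta(s))\,ds.$$
Under (N), both matrices lie between $cI$ and $KI$. Given $\theta(\cdot)$, the vector $v(0)$ then has the centered Gaussian density $\gamma_V$ with covariance $V$.

*Remark* 2.2. In [22] the error is centered at $\mathbf E\pi(\theta_n)$. If $\pi(\cdot)$ is not constant, then $\widehat\pi(0)$ is not deterministic, since its support contains every $\pi(\overline\theta_i)$. By the ODE limit, $\widehat\pi_n-\mathbf E\pi(\theta_n)$ is then of order one. Theorems 3.1 and 5.6 of [22] therefore cannot hold with that centering, and we do not use them. The random centering in (2.1), which is of the kind used in [4], removes the difficulty.

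## 3. A Fourier integral estimate.

The characteristic function of the error will be bounded in terms of
$$G(u)=\sum_{k\ge0}\|\lambda^ku\|^2,\qquad u\in\mathbb R.$$

The Mahler measure of $F(z)=a_r\prod_{i=1}^r(z-\zeta_i)$ is $M(F)=|a_r|\prod_i\max(1,|\zeta_i|)$. We use the following standard facts [2, Chapter 1].

- $M$ is multiplicative, $M(F)\le\max_{|z|=1}|F(z)|$, and the absolute values of the coefficients of $F$ sum to at most $2^rM(F)$.
- For nonzero $F\in\mathbb Z[z]$, we have $\log M(F)\ge\sum_i\operatorname{ht}(\zeta_i)$, with equality if the coefficients are coprime. Here $\operatorname{ht}\ge0$ is the absolute logarithmic height, which satisfies $\operatorname{ht}(\zeta^n)=n\operatorname{ht}(\zeta)$.

*Lehmer's conjecture* asserts that, for some $M_0>1$, no integer polynomial has Mahler measure in $(1,M_0)$.

**THEOREM 3.1.** *For each $a>0$ there are $c_1,\mu_0>0$ and a Borel set $\mathcal R\subset(0,\mu_0)$ with the following properties. Put $U_\mu=\infty$ for $\mu\in\mathcal R$, and $U_\mu=\exp(e^{c_1/\mu})$ otherwise. Then, for all $\mu<\mu_0$,*
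$$\int_{1/2\le|u|\le U_\mu}e^{-aG(u)}\,du\le e^{-c_1/\mu}.\tag{3.1}$$
*Moreover:*

**(R1)** *For $\mu<\mu_0$, the set $(0,\mu)\setminus\mathcal R$ has Lebesgue measure at most $\exp(-e^{c_1/\mu})$.*

**(R2)** *$\mathcal R$ contains every rational $\mu\in(0,\mu_0)$ with denominator at most $\exp(e^{c_1/\mu})$.*

**(R3)** *If Lehmer's conjecture holds, the choices can be made so that $\mathcal R=(0,\mu_0)$.*

The proof follows two lemmas. For an integer $L\ge4$, call $\beta\in(1,2]$ *$L$-regular* if
$$\sum_{j=n}^{Ln}\|t\beta^j\|^2\ge\frac1{256}\quad\text{for all }t\in[1/8,1/2]\text{ and all integers }n\ge L.\tag{3.2}$$

**3.1. Counting frequencies.** The bound in the next lemma does not depend on $J$. The accounting over scales in its proof is similar in spirit to the entropy estimate of Fröhlich and Spencer [7].

**LEMMA 3.2.** *Let $m,J\ge1$ and $L\ge4$ be integers, suppose $\beta=\lambda^{-m}\le2$, and put $\alpha=m/256$. If $\beta$ is $L$-regular or $J\le L$, then for every $y\ge0$,*
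$$\operatorname{Leb}\{u:|u|\le\beta^J/8,\ G(u)\le y\}\le L^{9(1+4y/\alpha)}.$$

*Proof.* Write $u=t\beta^J/4$, and define
$$g_j(t)=\sum_{k=0}^{m-1}\|t\beta^j\lambda^k/4\|^2.$$
Then $\sum_{j=1}^Jg_j(t)\le G(u)$ and $g_j(t-t^*)\le2g_j(t)+2g_j(t^*)$. Call an interval of integers in $[1,J]$ *cheap for $t$* if the sum of $g_j(t)$ over it is less than $\alpha/4$.

*Step 1: separation.* Let $p=p(t,t^*)$ be the least integer with $|t-t^*|\beta^p\ge1$, with $p=\infty$ if $t=t^*$. For finite $p$ and $0\le k<m$, the number $|t-t^*|\beta^p\lambda^k/4$ lies in $[1/8,1/2]$. Hence $g_p(t-t^*)\ge\alpha$. If $\beta$ is $L$-regular, (3.2) also gives
$$\sum_{j=p+n}^{p+Ln}g_j(t-t^*)\ge\alpha\qquad(n\ge L).$$
If $J\le L$, no such window fits in $[1,J]$. In either case:

$(*)$ An interval in $[1,J]$ of the form $\{p\}$ or $[p+n,p+Ln]$, $n\ge L$, is not cheap for both $t$ and $t^*$.

*Step 2: encoding.* Fix $t\in I_0=[-1/2,1/2)$ with $\sum_{j=1}^Jg_j(t)\le y$, and put $j_0=0$. At stage $i$ we have an integer $j_i\le J$ and a half-open interval $I_i\ni t$ of length $\beta^{-j_i}$.

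Let $j^*\le J+1$ be the largest integer such that the open interval $(j_i,j^*)$ is cheap for some point of $I_i$. Choose such a point $t^*$ by a rule that depends only on $(j_i,I_i)$. Both $j^*$ and $p=p(t,t^*)$ exceed $j_i$. Set
$$j_{i+1}=\min(p,j^*),\qquad \ell_i=\min(j_{i+1}-j_i,\ j^*-j_{i+1}).$$
Since $|t-t^*|<\beta^{1-j_{i+1}}$, the point $t$ lies in one of four prescribed half-open intervals of length $\beta^{-j_{i+1}}$ around $t^*$. Call that interval $I_{i+1}$. The pair $(j_{i+1},I_{i+1})$ is determined by $(j_i,I_i)$, the number $\ell_i$, which term attains the minimum defining $\ell_i$, and the choice among the four intervals. Stop when $j_{i+1}=J+1$.

At every stage except the last, $(j_i,j_{i+1}]$ is not cheap for $t$. If $j_{i+1}=j^*$, this follows from the maximality of $j^*$. Otherwise $\{p\}$ is cheap for $t^*$, and it follows from $(*)$. Thus there are at most $R=1+4y/\alpha$ stages.

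*Step 3: the sizes of the $\ell_i$.* Scan $1,\dots,J$, placing a mark whenever the sum of $g_j(t)$ since the preceding mark reaches $\alpha/4$. There are at most $R$ marks, and every interval that is not cheap for $t$ contains one. Put $n_\tau=L^{2\tau-1}$ and
$$\tau(\ell)=\#\{\tau\ge1:n_{\tau+1}\le\ell\}.$$
We claim that
$$\sum_i\tau(\ell_i)\le R.\tag{3.3}$$

Suppose $\ell_i\ge n_{\tau+1}$. Then $j_{i+1}=p<j^*$, and both $\{p\}$ and $[p+n_\tau,p+Ln_\tau]$ are cheap for $t^*$. By $(*)$, $p$ is a mark and the window contains a mark. Join these two marks by an edge of order $\tau$. There are $\sum_i\tau(\ell_i)$ edges in all.

We show by induction that the edges of order less than $\tau$ form a forest whose components, as subsets of the line, have diameter less than $n_\tau$. This is clear for $\tau=1$. The left endpoints of the edges of order $\tau$ are at least $L^2n_\tau$ apart, because $j_{i+1}-j_i\ge\ell_i$. The lengths of these edges lie in $[n_\tau,Ln_\tau]$. All their endpoints are therefore at least $n_\tau$ apart and belong to distinct components. Adding the edges creates no cycle, and the new diameters are less than $(L+2)n_\tau\le n_{\tau+1}$. This completes the induction. A forest has no more edges than vertices, so (3.3) follows.

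*Step 4: counting codes.* At most $L^{2\tau+3}$ integers $\ell\ge0$ have $\tau(\ell)=\tau$. Hence $\sum_\ell L^{-3\tau(\ell)}\le2L^3$. By (3.3), the number of possible codes is at most
$$L^{3R}\sum_{1\le r\le R}(8\cdot2L^3)^r\le L^{9R}.$$
Each code confines $t$ to an interval of length $\beta^{-J-1}$, and so confines $u$ to an interval of length less than one. □

**3.2. Regular step sizes.** The next lemma adapts Pisot's determinant argument and Kronecker's recurrence criterion [15, Chapter I] to a finite window. Its last assertion uses the Erdős–Kahane argument.

**LEMMA 3.3.** *Fix $\kappa\in(0,1/3]$, and let $L$ be sufficiently large in terms of $\kappa$. If $\beta\in[e^\kappa,2]$ is not $L$-regular, there are $n\ge L$ and a nonzero $F\in\mathbb Z[z]$ such that*
$$\deg F\le2n,\qquad M(F)\le\beta^3,\qquad |F(\beta)|\le\beta^{-Ln/4}.\tag{3.4}$$
*The numbers in $[e^\kappa,2]$ that are not $L$-regular form a set of measure at most $e^{-L}$.*

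*Proof.* Let $t$ and $n$ violate (3.2). Put $t_0=t\beta^n\in[1,\beta^n/2]$ and $\bar n=(L-1)n$. There are positive integers
$$N_j=t_0\beta^j+\epsilon_j\quad(0\le j\le\bar n),\qquad\text{with }\sum_j\epsilon_j^2<1/256.$$

Let $x=(1,\beta,\dots,\beta^{r-1})'$, and let $\mathcal E$ be a complex $r\times r$ matrix whose rows have norm at most $1/8$. Expand $\det(sxx'+\mathcal E)$ multilinearly in the rows. Terms that contain two rows of $sxx'$ vanish. Since $|x|\le|x|_1\le2^r$, Hadamard's inequality gives
$$|\det(sxx'+\mathcal E)|\le(1+8|s|)2^{-r},\qquad s\in\mathbb C.\tag{3.5}$$

Put $H_r=(N_{i+j})_{0\le i,j<r}$ and $R=\lfloor\bar n/2\rfloor$. By (3.5), the integer $\det H_r$ is zero for $2n<r\le R$. From now on let $r\le R$ be the largest index with $\det H_r\ne0$. Then $1\le r\le2n$. Choose rationals $q_0,\dots,q_r$, with $q_r=1$, so that
$$D_j=\sum_{i=0}^rq_iN_{j+i}$$
vanishes for $0\le j<r$.

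Suppose that $r<s\le R$ and $D_j=0$ for $j<s-1$. In $H_s$, replace each column $l\ge r$ by the combination of the original columns $l-r,\dots,l$ with coefficients $q_0,\dots,q_r$. The upper right block becomes zero. The lower right block has $D_{s-1}$ on its antidiagonal and zeros above it. Thus
$$0=\det H_s=\pm D_{s-1}^{\,s-r}\det H_r.$$
By induction, $D_j=0$ for all $j<R$.

Let $F$ be a rational multiple of $\sum_iq_iz^i$ with coprime integer coefficients. Let $\zeta_1,\dots,\zeta_r$ be its roots and $C$ the companion matrix of the recurrence. Since $3n\le R$, the matrix $\widetilde H=(N_{n+i+j})_{0\le i,j<r}$ equals $C^nH_r$. Therefore
$$\det(zH_r-\widetilde H)=\det H_r\prod_{i=1}^r(z-\zeta_i^n)$$
is a nonzero integer polynomial. By the properties of the height, its Mahler measure is at least $M(F)^n$. On $|z|=1$, (3.5) applies with $s=t_0(z-\beta^n)$ and bounds this polynomial by $9\beta^{2n}\le\beta^{3n}$. Hence $M(F)\le\beta^3$. Finally, $D_{R-1}=0$ gives
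$$t_0\beta^{R-1}|F(\beta)|\le2^rM(F)\le8\cdot4^n.$$
This proves (3.4) for large $L$.

For the last assertion, observe that
$$\left|N_{j+2}-\frac{N_{j+1}^2}{N_j}\right|=\left|\epsilon_{j+2}-2\beta\epsilon_{j+1}+\beta^2\epsilon_j-\frac{(\epsilon_{j+1}-\beta\epsilon_j)^2}{N_j}\right|\le\frac{\sqrt{33}}{16}+\frac5{256}<\frac12.$$
So the pair $(N_0,N_1)$ determines the whole sequence, and for each $n$ there are at most $2\cdot4^n$ such pairs. Also $|\beta-N_{\bar n}/N_{\bar n-1}|\le e^{-\kappa(\bar n-1)}$. The measure in question is therefore at most
$$\sum_{n\ge L}4^{n+1}e^{-\kappa((L-1)n-1)}\le e^{-L}.\qquad\square$$

*Proof of Theorem* 3.1. Fix $\kappa\in(0,1/3]$, put $c_0=a/(162\cdot256)$, and take
$$m=\lceil\kappa/\mu\rceil,\qquad\beta=\lambda^{-m},\qquad\alpha=m/256,\qquad L=\lfloor e^{c_0m}\rfloor.$$
For small $\mu$ we have $e^\kappa\le\beta\le e^{2\kappa}<2$ and $L^{81}\le e^{a\alpha/2}$. Put $c_1=c_0\kappa/2$, take $\mu_0$ small, and let $\mathcal R$ be the set of $\mu<\mu_0$ for which $\beta$ is $L$-regular.

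If $|u|\ge1/2$, at least $m$ of the numbers $\lambda^k|u|$ lie in $[1/4,1/2]$, so $G(u)\ge\alpha$. Split the integral according to $r\alpha\le G(u)<(r+1)\alpha$. Whenever Lemma 3.2 applies, it gives
$$\int_{1/2\le|u|\le\beta^J/8}e^{-aG(u)}du\le\sum_{r\ge1}e^{-ar\alpha}L^{9(4r+5)}\le\sum_{r\ge1}e^{-ar\alpha/2}\le e^{-c_1/\mu}.$$
Let $J\to\infty$ if $\mu\in\mathcal R$, and take $J=L$ otherwise. This proves (3.1).

For fixed $m$, the map $\mu\mapsto\beta$ has derivative at least one. Summing the bound $e^{-L}$ of Lemma 3.3 over $m\ge\kappa/\mu$ proves (R1).

Suppose that $\lambda=q_1/q$ in lowest terms and $\mu\notin\mathcal R$, and take $F$ as in (3.4). If $F(\beta)=0$, then $q_1^mz-q^m$ divides $F$ in $\mathbb Z[z]$. This would give $M(F)\ge q^m>8$, which is impossible. Hence $|F(\beta)|\ge q^{-2mn}$, and (3.4) yields $\kappa L\le8m\log q$. For small $\mu$ this forces $\log q>e^{c_1/\mu}$, proving (R2).

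Under Lehmer's conjecture, choose $\kappa$ with $e^{6\kappa}<M_0$. A polynomial satisfying (3.4) then has $M(F)=1$, so its roots lie in the closed unit disk. It follows that $|F(\beta)|\ge(\beta-1)^{2n}\ge\kappa^{2n}$. This contradicts (3.4) for large $L$ and proves (R3). □

## 4. Characteristic function of the tracking error.

From now on $\mu$ is sufficiently small. Let $\mathbf E^\theta$ denote expectation given the whole sequence $\{\theta_k\}$. For a nonrandom summable sequence $b_k\in\mathbb R^d$, define row vectors $\nu_k$ by
$$\nu_k(j)=\mathbf E^\theta\Big[\exp\Big(\mathrm i\sum_{l\le k}b_l'X_l\Big);\ X_k=e_j\Big].$$
By (S), $\nu_k$ depends only on $\{\theta_l:l<k\}$, and
$$\nu_k=\nu_{k-1}A(\theta_{k-1},b_k),\qquad A(\theta,b)=\big(a_{ij}(\theta)e^{\mathrm ib'e_j}\big).\tag{4.1}$$
In particular, $|\nu_k|_1\le|\nu_{k-1}|_1\le1$.

**4.1. High frequencies.** Different regimes may allow different transitions. The polynomial in the next lemma provides frequencies that are common to all of them.

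**LEMMA 4.1.** *Assume* (M), (S), *and* (N). *There are $a>0$ and $\Delta\in\mathbb Z[z]$, independent of $\mu$ and with $\Delta(1)\ne0$, such that the following holds. If $u\in\mathbb R^d$ and $b_k=2\pi\lambda^{n-k}u+\widetilde b_k$ for $k\le n$, then*
$$\mathbf E|\nu_n|_1\le\exp\Big(-a\sum_{i=1}^dG(\Delta(\lambda)u_i)+K\sum_{k\le n}|\widetilde b_k|^2\Big).$$

*Proof.* Choose $s_0$ so that $A(\theta)^s$ has positive entries for all $s\ge s_0$ and all $\theta$. Fix a regime $\theta$. A *loop* is a path $x_0,\dots,x_\ell$ of positive probability under $A(\theta)$ with $x_0=x_\ell=e_1$. To two loops $x,\widetilde x$ of equal length associate
$$\omega(z)=\sum_{l=0}^\ell z^{\ell-l}(x_l-\widetilde x_l)\in\mathbb Z[z]^d.$$

The vectors $\omega(1)$ span $\mathbb R^d$. Indeed, suppose $b$ is orthogonal to all of them. Any path of positive probability becomes a loop after $s_0$ steps are added at each end. Hence, in regime $\theta$, the sum $b'(X_1+\dots+X_n)$ stays within a bounded distance of a nonrandom number. Thus $b'\Sigma(\theta)b=0$, and (N) gives $b=0$.

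Choose $d$ pairs of loops whose vectors $\omega(z)'$ form the rows of a matrix $W_\theta(z)$ that is invertible at $z=1$. Put
$$\Delta(z)=\prod_{\theta\in\mathcal M}\det W_\theta(z).$$
Each matrix $\Delta W_\theta^{-1}$ has entries in $\mathbb Z[z]$. Let $\ell_0$ bound their degrees and the lengths of the chosen loops. For every $\theta$, the number $\lambda^k\Delta(\lambda)u_i$ is then a fixed integer combination of the numbers $\lambda^{k+h}\omega(\lambda)'u$, where $0\le h\le\ell_0$ and $\omega'$ is a row of $W_\theta$. Consequently
$$y_k:=\sum_{i=1}^d\|\lambda^k\Delta(\lambda)u_i\|^2\le K\max_{h,\omega}\|\lambda^{k+h}\omega(\lambda)'u\|^2.\tag{4.2}$$

Consider a block of $\Lambda=s_0+2\ell_0$ transitions that ends at time $n-k$ and uses a single regime $\theta$. Fix a starting state, $h$, and $\omega$. There are two paths through the block that go together to $e_1$, follow the two loops defining $\omega$, and then share their last $h$ steps. Each has probability at least $c$. Their phases in (4.1) differ by
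$$\phi=2\pi\lambda^{k+h}\omega(\lambda)'u+O\Big(\sum_{\text{block}}|\widetilde b_l|\Big).$$
The corresponding row of the matrix product over the block therefore has $\ell^1$ norm at most $1-c\|\phi/2\pi\|^2$. Use $\|x+y\|^2\ge\|x\|^2/2-y^2$, choose the best $h$ and $\omega$, and apply (4.2). The block multiplies $|\nu|_1$ by at most
$$\exp\Big(-cy_k+K\sum_{\text{block}}|\widetilde b_l|^2\Big).$$

Now take the disjoint blocks with $k\ge0$ in one residue class modulo $\Lambda$. Given the earlier regimes, each block uses a single regime with probability at least $1/2$. The other blocks do not increase $|\nu|_1$. Successive conditioning gives
$$\mathbf E|\nu_n|_1\le e^{K\sum|\widetilde b_l|^2}\prod_k\frac{1+e^{-cy_k}}2,$$
with the product over that residue class. The $y_k$ are bounded, and some class carries at least a fraction $1/\Lambda$ of $\sum_{k\ge0}y_k$. The lemma follows. □

We fix this $a$, and take $c_1$, $\mathcal R$, and $U_\mu$ from Theorem 3.1. Define
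$$\varphi(\xi)=\mathbf E^\theta e^{\mathrm i\xi'v_0},\qquad\Psi(\xi)=\prod_{i=1}^de^{-aG(\sigma\xi_i)},\qquad\sigma=\frac{|\Delta(\lambda)|\sqrt\mu}{2\pi}.$$
Lemma 4.1 gives $\mathbf E|\varphi(\xi)|\le\Psi(\xi)$. The number $\sigma$ has exact order $\sqrt\mu$, and $G(x)=x^2/(1-\lambda^2)$ for $|x|\le1/2$. So the $i$th factor of $\Psi$ is at most $e^{-c\xi_i^2}$ when $|\sigma\xi_i|\le1/2$. Using (3.1) on the remaining range, we obtain
$$\int_{R\le|\xi|\le U_\mu}\Psi(\xi)\,d\xi\le K\big(e^{-cR^2}+e^{-c/\mu}\big),\qquad R\ge0.\tag{4.3}$$

**4.2. Low frequencies.** We use Nagaev's perturbation method [8]. For $|b|\le b_*$, with $b_*>0$ small, $A(\theta,b)$ has an eigenvalue $\chi(\theta,b)$ and a right eigenvector $r(\theta,b)$, both analytic in $b$, such that $r(\theta,0)=\mathbf 1$, $|\chi|\le1$, and
$$\log\chi(\theta,b)=\mathrm ib'\pi(\theta)-\tfrac12b'\Sigma(\theta)b+O(|b|^3).\tag{4.4}$$

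**LEMMA 4.2.** *Assume* (M) *and* (S). *If $\{b_k:k\le n\}$ is summable and $|b_k|\le b_*$, then*
$$\mathbf E\left|\mathbf E^\theta e^{\mathrm i\sum b_k'(X_k-\pi(\theta_{k-1}))}-e^{-\frac12\sum b_k'\Sigma(\theta_{k-1})b_k}\right|\le K\sum_{k\le n}\big(|b_k|^3+|b_k-b_{k-1}|+\mu|b_k|\big).\tag{4.5}$$
*If* (N) *also holds, then*
$$\mathbf E\int_{|\xi|\le U_\mu}\big|\varphi(\xi)-e^{-\xi'V^\mu\xi/2}\big|\,d\xi\le K\sqrt\mu.\tag{4.6}$$

*Proof.* Write $r_k=r(\theta_{k-1},b_k)$ and $\chi_k=\chi(\theta_{k-1},b_k)$. By (4.1), $\nu_kr_k=\chi_k\nu_{k-1}r_k$. Since $\nu_kr_k\to1$ as $k\to-\infty$, iteration gives
$$\nu_n\mathbf 1-\prod_{k\le n}\chi_k=\nu_n(\mathbf 1-r_n)+\sum_{k\le n}\nu_{k-1}(r_k-r_{k-1})\prod_{l=k}^n\chi_l.\tag{4.7}$$
Here $|\mathbf 1-r_n|\le K|b_n|\le K\sum_k|b_k-b_{k-1}|$, and
$$|r_k-r_{k-1}|\le K|b_k-b_{k-1}|+K|b_k|I_{\{\theta_{k-1}\ne\theta_{k-2}\}}.$$
Given the regimes that determine $\nu_{k-1}$, the indicator has expectation at most $K\mu$. Also, by (4.4), $\chi_ke^{-\mathrm ib_k'\pi(\theta_{k-1})}$ differs from $e^{-b_k'\Sigma(\theta_{k-1})b_k/2}$ by $O(|b_k|^3)$. Replacing these factors one at a time proves (4.5).

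Now assume (N), and take $n=0$ and $b_k=\sqrt\mu\,\lambda^{-k}\xi$, with $|\xi|\le b_*/\sqrt\mu$. After decreasing $b_*$, Lemma 4.1 applied at time $k$ gives
$$\mathbf E|\nu_k|_1\le\exp\Big(-c\sum_{l\le k}|b_l|^2\Big).$$
Both $|\chi_l|$ and the corresponding Gaussian factor are at most $e^{-c|b_l|^2}$. Since $\sum_l|b_l|^2\ge|\xi|^2/2$, every term in the preceding argument gains a factor $Ke^{-c|\xi|^2}$. Hence
$$\mathbf E\big|\varphi(\xi)-e^{-\xi'V^\mu\xi/2}\big|\le K\sqrt\mu\,(|\xi|+|\xi|^3)e^{-c|\xi|^2}.$$
Integrate this bound. For $|\xi|>b_*/\sqrt\mu$, use (4.3) and $V^\mu\ge cI$. This proves (4.6). □

## 5. Switching diffusion limit.

**5.1. The modulating chain and the weak limit.** Fix $T<\infty$.

**LEMMA 5.1.** *Under* (M), *the stationary chains can be coupled so that $\theta_0=\theta(0)$, $\theta^\mu(\cdot)\to\theta(\cdot)$ in probability in $D([0,T];\mathcal M)$, and*
$$P(\theta^\mu(s)\ne\theta(s))\le K\mu(1+|s|),\qquad s\in\mathbb R.\tag{5.1}$$
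*Under* (S), *it follows that*
$$\mathbf E|V^\mu-V|+\mathbf E\sup_{0\le t\le T}|\overline\pi^\mu(t)-\widehat\pi(t)|\le K\mu.\tag{5.2}$$

*Proof.* The matrices $I+\mu Q$ and $e^{\mu Q}$ have the same stationary law and differ by $O(\mu^2)$. The same is true of their time reversals. Start from $\theta_0=\theta(0)$ and couple the transitions maximally in both directions. Then $\theta_k=\theta(k\mu)$ for all $|k|\le n$, except with probability $Kn\mu^2$. This gives the convergence in probability. It also gives (5.1), since $\theta(\cdot)$ jumps in an interval of length $\mu$ with probability $O(\mu)$. To obtain (5.2), write the sums as integrals of functions of $\theta^\mu(s)$. The discrete and continuous exponential weights differ by $O(\mu)$ in $L^1$, and (5.1) handles the rest. □

We use this coupling below, with $\{X_n\}$ conditionally independent of $\theta(\cdot)$ given $\{\theta_n\}$. Put
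$$Z^\mu=(\widehat\pi^\mu,v^\mu,\theta^\mu),\qquad Z=(\widehat\pi,v,\theta),\qquad\mathbb D=D([0,T];\mathbb R^{2d}\times\mathcal M).$$
The next proposition is the steady state form of Theorems 4.5 and 5.6 of [22], with the corrected centering.

**PROPOSITION 5.2.** *Under* (M) *and* (S), *$Z^\mu$ converges weakly to $Z$ in $\mathbb D$ as $\mu\to0$.*

*Proof.* Fix finitely many $t_j\in[0,T]$ and $\xi_j\in\mathbb R^d$, and put $n_j=\lfloor t_j/\mu\rfloor$. Apply (4.5) with
$$b_k=\sqrt\mu\sum_j\lambda^{n_j-k}I_{\{k\le n_j\}}\xi_j.\tag{5.3}$$
Its right side is $O(\sqrt\mu)$. By (5.1), $\sum_kb_k'\Sigma(\theta_{k-1})b_k$ converges in $L^1$ to the conditional variance of $\sum_j\xi_j'v(t_j)$ given $\theta(\cdot)$. Thus, for every bounded function $Y$ of $\theta(\cdot)$,
$$\mathbf E\,Ye^{\mathrm i\sum_j\xi_j'v^\mu(t_j)}\to\mathbf E\,Ye^{\mathrm i\sum_j\xi_j'v(t_j)}.\tag{5.4}$$

For tightness, let $g(\theta,\cdot)$ solve the Poisson equation $g(\theta,x)-\overline g(\theta,x)=x-\pi(\theta)$, where $\overline g(\theta,\cdot)=A(\theta)g(\theta,\cdot)$. Then
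$$X_{k+1}-\pi(\theta_k)=[g(\theta_k,X_{k+1})-\overline g(\theta_k,X_k)]+[\overline g(\theta_k,X_k)-\overline g(\theta_k,X_{k+1})].$$
The first bracket is a bounded martingale difference. The second telescopes between switches, and the expected number of switches in $T/\mu$ steps is bounded. The partial sums, multiplied by $\sqrt\mu$, are therefore tight with continuous limits. Since $v_0$ is tight by (5.4), summation by parts in (2.1) gives the same property for $v^\mu$.

Hence $(\widehat\pi,v^\mu,\theta)$ converges weakly to $Z$. By Lemma 5.1 and (2.1), $(\widehat\pi^\mu,\theta^\mu)\to(\widehat\pi,\theta)$ in probability, which completes the proof. □

**5.2. Local limit.** Define
$$f_i(x)=\mathbf E\big[\gamma_V(x);\ \theta(0)=\overline\theta_i\big],\qquad\delta_\mu=\begin{cases}0,&\mu\in\mathcal R,\\ \exp(-e^{c_1/(2\mu)}),&\mu\notin\mathcal R.\end{cases}$$
The bounded functions $f_1,\dots,f_{m_0}$ form the stationary density of the switching diffusion.

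**THEOREM 5.3.** *Assume* (M), (S), *and* (N). *In steady state, the following hold for all sufficiently small $\mu$ and all $i$.*

(i) *For every cube $C=x+[0,\delta]^d$ with $\delta>\delta_\mu$,*
$$\Big|P(v_0\in C,\ \theta_0=\overline\theta_i)-\int_Cf_i\Big|\le K\sqrt\mu\,\delta^d.\tag{5.5}$$

(ii) *If $\mu\in\mathcal R$, the measure $P(v_0\in\cdot\,,\ \theta_0=\overline\theta_i)$ has a continuous density $f_i^\mu$, and*
$$\sup_x|f_i^\mu(x)-f_i(x)|\le K\sqrt\mu,\qquad\int|f_i^\mu-f_i|\le K\sqrt\mu\,\log^{d/2}(1/\mu).\tag{5.6}$$

*Here $\mathcal R$ has the properties* (R1)–(R3).

*Proof.* The matrices $V^\mu$ and $V$ are uniformly positive definite. So (4.6) and (5.2) give
$$\mathbf E\int_{|\xi|\le U_\mu}\big|\varphi(\xi)-e^{-\xi'V\xi/2}\big|\,d\xi\le K\sqrt\mu.\tag{5.7}$$
Since $\theta_0=\theta(0)$, the Fourier transforms of $P(v_0\in\cdot\,,\theta_0=\overline\theta_i)$ and $f_i$ differ by at most $K\sqrt\mu$ in $L^1(\{|\xi|\le U_\mu\})$.

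Suppose $\mu\in\mathcal R$. Then $U_\mu=\infty$, and Fourier inversion gives the continuous density and the first bound in (5.6), hence also (5.5). For any $R>0$,
$$\sum_i\int|f_i^\mu-f_i|=2\sum_i\int(f_i-f_i^\mu)^+\le K\sqrt\mu\,R^d+Ke^{-cR^2}.\tag{5.8}$$
Taking $R^2$ to be a large multiple of $\log(1/\mu)$ proves the second bound.

Suppose $\mu\notin\mathcal R$, and write $U=U_\mu$. Let $\eta$ be an independent random vector with finite variance whose characteristic function vanishes outside the unit ball. On $\{\theta_0=\overline\theta_i\}$, the vectors $v_0+\eta/U$ and $v(0)+\eta/U$ have densities that differ by at most $K\sqrt\mu$. Put $h=U^{-1/2}$, so that $P(|\eta|/U>h)\le K/U$.

For small $\mu$ we have $\delta\ge U^{-1/(2d+2)}$, and thus $h/\delta\le U^{-1/4}$. Compare $C$ with the cubes obtained by moving its faces outward and inward by $h$ and $2h$. Since $f_i$ is bounded, the left side of (5.5) is at most
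$$K\big(\sqrt\mu\,\delta^d+h\delta^{d-1}+U^{-1}\big)\le K\big(\sqrt\mu+U^{-1/4}\big)\delta^d\le K\sqrt\mu\,\delta^d.\qquad\square$$

The theorem extends to an algorithm started at time zero. In that case let $\overline\pi_0=\widehat\pi_0$, $\overline\pi_{n+1}=\lambda\overline\pi_n+\mu\pi(\theta_n)$, and $v_n=(\widehat\pi_n-\overline\pi_n)/\sqrt\mu$.

**COROLLARY 5.4.** *Assume* (M), (S), *and* (N). *There are $K_1,c_2>0$ with the following property. For small $\mu$, any initial law of $(\theta_0,X_0)$, and any initial probability vector $\widehat\pi_0$, the bound* (5.5) *holds for $(v_n,\theta_n)$ whenever*
$$n\ge K_1\mu^{-1}\log(1/\mu)\quad\text{and}\quad\delta>\max(2\delta_\mu,e^{-c_2\mu n}).$$

*Proof.* The entries of $(I+\mu Q)^{\lceil1/\mu\rceil}$ are bounded below uniformly in small $\mu$. Adding $s_0$ steps without a switch, we see that the same is true of the transition matrix of $(\theta_n,X_n)$ over $\lceil1/\mu\rceil+s_0$ steps. The chain can therefore be coupled to agree with a stationary copy from time $n/2$ onward, except with probability $Ke^{-c_3\mu n}$, where $0<c_3\le1/2$. When they agree, the two scaled errors at time $n$ differ by at most $h=K\mu^{-1/2}e^{-\mu n/2}$.

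Take $c_2=c_3/(4d)$ and $K_1$ large. Then $h\le\sqrt\mu\,\delta$ and $e^{-c_3\mu n}\le\sqrt\mu\,\delta^d$. Apply (5.5) to the cubes enlarged and reduced by $h$. □

**5.3. Joint functional and total variation limit.** Taking $B=\mathbb R^d$ in the next theorem gives weak convergence. The theorem allows an arbitrary Borel set, which may depend on $\mu$.

**THEOREM 5.5.** *Assume* (M), (S), *and* (N). *In steady state, for every $t\in[0,T]$ and every bounded continuous $\Phi:\mathbb D\to\mathbb R$,*
$$\sup_{B\ \mathrm{Borel}}\Big|\mathbf E[\Phi(Z^\mu);\ v^\mu(t)\in B]-\mathbf E[\Phi(Z);\ v(t)\in B]\Big|\to0\quad\text{as }\mu\to0\text{ in }\mathcal R.$$

*Proof.* With the notation of (5.4), consider the complex measure
$$\rho^\mu(B)=\mathbf E\big[Ye^{\mathrm i\sum_j\xi_j'v^\mu(t_j)};\ v^\mu(t)\in B\big],$$
and let $\rho$ be its analogue for $v$. By (5.4), the Fourier transforms converge pointwise. Apply Lemma 4.1 at time $\lfloor t/\mu\rfloor$, with (5.3) as the perturbation $\widetilde b_k$. The sum $\sum|\widetilde b_k|^2$ is bounded, and later transitions do not increase $|\nu|_1$. Hence the transform of $\rho^\mu$ is bounded by $K\Psi$. By (4.3), the transforms converge in $L^1$, so the densities converge uniformly. Since $v^\mu(t)$ is tight, $\rho^\mu\to\rho$ in total variation.

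Take any sequence $\mu\to0$ in $\mathcal R$ and any Borel sets $B_\mu$. Along a subsequence, $I_{B_\mu}$ has a weak-$*$ limit $\psi$ in $L^\infty(\mathbb R^d)$. Since $v(t)$ has a density,
$$\mathbf E[\Phi(Z);\ v(t)\in B_\mu]\to\mathbf E\,\Phi(Z)\psi(v(t)),\qquad\rho^\mu(B_\mu)\to\int\psi\,d\rho.$$
The laws of $(\widehat\pi,v^\mu,\theta)$ restricted to $\{v^\mu(t)\in B_\mu\}$ are tight, because they are dominated by the unrestricted laws. The second limit above identifies their weak limit as the law of $Z$ weighted by $\psi(v(t))$. As in Proposition 5.2, we may replace $(\widehat\pi,\theta)$ by $(\widehat\pi^\mu,\theta^\mu)$. Both expectations in the theorem, evaluated at $B_\mu$, thus have the same limit along the subsequence. This proves the assertion. □

*Remark* 5.6. Total variation convergence cannot hold jointly at two distinct times. The vector $v_n-\lambda^nv_0$ takes finitely many values, so the law of $(v_0,v_n)$ is singular, whereas under (N) the limit has a density.

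## 6. Total variation limit for the switching ODE.

The local theorem also sharpens the ODE limit [22, Theorem 4.5] in steady state.

**THEOREM 6.1.** *Assume* (M), (S), *and* (N). *As $\mu\to0$ in $\mathcal R$, the stationary law of $(\widehat\pi_0,\theta_0)$ converges in total variation to that of $(\widehat\pi(0),\theta(0))$ if and only if the points $\pi(\overline\theta_1),\dots,\pi(\overline\theta_{m_0})$ affinely span $\mathbb R^d$.*

*Proof.* For $\mu\in\mathcal R$, (5.7) shows that $v_0$ almost surely has a conditional density $f^\theta$ given the regimes, and
$$\mathbf E\sup_x|f^\theta(x)-\gamma_V(x)|\le K\sqrt\mu.$$
In particular, $\widehat\pi_0=\overline\pi_0+\sqrt\mu\,v_0$ has a density. If the points do not span, $\widehat\pi(0)$ lies in a proper affine subspace, and the two laws are mutually singular.

Suppose that they span. We first check that $\widehat\pi(0)$ has a density; general results of this kind are in [1]. Let $\tau_1<\tau_2<\cdots$ be the jump times of $s\mapsto\theta(-s)$, and let $\vartheta_0,\vartheta_1,\dots$ be its successive states. By (2.2),
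$$\widehat\pi(0)=\pi(\vartheta_0)+\sum_{j\ge1}e^{-\tau_j}\big(\pi(\vartheta_j)-\pi(\vartheta_{j-1})\big).$$
Almost surely every regime is visited, so some $d$ of the increments are linearly independent. Given the states and the other jump times, the corresponding $d$ jump times have a joint density. Hence $\widehat\pi(0)$ has a density.

As in (5.8), $\mathbf E\int|f^\theta-\gamma_V|\to0$. By (5.2), $\mathbf E|\overline\pi_0-\widehat\pi(0)|=o(\sqrt\mu)$. The law of $(\widehat\pi_0,\theta_0)$ is therefore within $o(1)$ in total variation of the law of
$$\big(\widehat\pi(0)+\sqrt\mu\,V^{1/2}\eta,\ \theta(0)\big),$$
where $\eta$ is an independent standard Gaussian vector. Replace $V$ by a uniformly close approximation $\widetilde V$ with finitely many values. The resulting total variation error can be made arbitrarily small, uniformly in $\mu$. On each event that fixes $\widetilde V$ and $\theta(0)$, the law of $\widehat\pi(0)$ has a density. Its convolution with a shrinking Gaussian converges to it in $L^1$. Summing over these events completes the proof. □

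## 7. Applications.

**7.1. Adaptive discrete stochastic optimization.** In Algorithm 2 of [22], a candidate is drawn uniformly from the other states and accepted after a noisy comparison. The occupation vector is updated by (1.1), and its largest component gives the estimated optimum. If all acceptance probabilities lie strictly between zero and one, each $A(\theta)$ has positive entries. Then (S) and (N) hold, by Remark 2.1. In this subsection we restore the $S$th coordinate.

**COROLLARY 7.1.** *Assume* (M), (S), *and* (N). *In steady state, for small $\mu$ and every $\epsilon>0$,*
$$P\Big(\min_{i\ne j}|\widehat\pi_0^i-\widehat\pi_0^j|\le\epsilon\Big)\le K\big(\epsilon/\sqrt\mu+\delta_\mu\big).$$

*Proof.* Given the regimes, $(\widehat\pi_0^i-\widehat\pi_0^j)/\sqrt\mu$ is a constant plus $b'v_0$, where $b\in\mathbb Z^d$ is nonzero and has entries of absolute value at most two. Put $\delta=\epsilon/\sqrt\mu+\delta_\mu$. Esseen's concentration inequality [14, Chapter III] bounds the conditional probability that $b'v_0$ lies in any interval of length $2\delta$ by
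$$K\delta\int_{|s|\le1/\delta}|\varphi(sb)|\,ds.$$
Choose $l$ with $b_l\ne0$. Then $\mathbf E|\varphi(sb)|\le e^{-aG(\sigma b_ls)}$, and $2/\delta\le U_\mu$. The expected integral is therefore bounded, as in (4.3). Sum over the pairs $i,j$. □

Suppose each coordinate of each update is computed with a rounding error of at most $\epsilon$. The accumulated error is then at most $\epsilon/\mu$. By the corollary, rounding changes the steady state decision with probability at most $K(\epsilon\mu^{-3/2}+\delta_\mu)$.

**7.2. Bernoulli convolutions.** For $0<\varrho<1$ and $0<\lambda<1$, let $\nu_{\lambda,\varrho}$ be the law of $\sum_{k\ge0}\pm\lambda^k$. The signs are independent, and each is positive with probability $\varrho$.

**COROLLARY 7.2.** *For each $\varrho\in(0,1)$ there is $c>0$ such that $\nu_{\lambda,\varrho}$ has a continuous density whenever $\lambda$ is rational with denominator $q\ge16$ and*
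$$0<1-\lambda\le\frac c{\log\log q}.$$
*If Lehmer's conjecture holds, then $\nu_{\lambda,\varrho}$ has a continuous density for every $\lambda<1$ sufficiently close to one, depending on $\varrho$.*

*Proof.* Take $S=2$ and $m_0=1$, and let both rows of $A$ equal $(\varrho,1-\varrho)$. Conditions (M), (S), and (N) hold, and the law of $v_0$ is a nondegenerate affine image of $\nu_{\lambda,\varrho}$. Apply Theorem 5.3(ii), with (R2) for the first assertion and (R3) for the second. □
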